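\documentclass{article}

\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bk}{\bar\kappa}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title{\bf\large A SHORT PROOF OF SPARSE GRAPH CONVERGENCE\\
UNDER RESPONDENT DRIVEN SAMPLING}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Athreya and R\"ollin proved that the sparse graphs obtained by clumping the
states of a graphon-driven Markov chain converge almost surely to the
normalised graphon in the cut-metric. We give a short proof, based on the fact
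that nearly every step of the chain creates a new edge. It uses only Doeblin's
contraction argument and the Azuma--Hoeffding inequality. A variant extends
the theorem to all connected graphons.
\end{abstract}

\section{Introduction}

In Respondent Driven Sampling (RDS), each participant in a study recruits
further participants among their own contacts; see \citet{Heckathorn1997}. If
everybody makes one referral, the sample is a random walk on the contact
network, and one may ask how much of the network the walk reveals.

\citet{Athreya2016} studied this question for dense graphs, representing the
network by a graphon. In \citet{Athreya2018} they turned to sparse graphs.
There the participants in a chain of $N$ referrals are clumped into $n$ bins,
and two bins are joined if a referral passes between them. The main theorem
says that, when $N$ is of order $n^{1+\alpha}$ with $0<\alpha<1$, the rescaled
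graph converges almost surely to the normalised graphon. In related work,
\citet{Barber2013} showed that a walk of length of order $n^2$ on a
quasirandom graph traces out a quasirandom graph.

The only proof of this theorem that we know of is the original one, which
passes through two intermediate weighted graphs. The random graph is compared
with its mean by the Markov chain concentration inequality of
\citet{Paulin2015}. The mean is compared with a Poissonised graph by the
Stein--Chen method, for which a size-bias coupling of the chain is built
forwards and backwards in time. A truncation argument then undoes the
Poissonisation.

In this note we prove the theorem without any of these three steps. We do not
compute the probability that a given edge appears. Instead we ask whether a
given step of the chain creates an edge. Whatever has happened so far, the
existing edges cover a vanishing part of the unit square, so the answer is yes
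with conditional probability close to one. The number of edges across a cut is
therefore a sum of indicators whose conditional means are known up to a small
deterministic error, and the Azuma--Hoeffding inequality finishes the proof.

The remaining ingredients are not new. The union bound over cuts is as in
\citet{Athreya2018}, whose remark that moment bounds fail in the dense regime
already hints that Poisson approximation can be avoided in the sparse one.
Lemma~\ref{lem:mix} is Doeblin's classical estimate; see
\citet[Chapter~16]{Meyn2009}. Splitting a dependent sum into residue classes,
as in Lemma~\ref{lem:azuma}, goes back at least to \citet{Hoeffding1963}, and
is applied to random walks by \citet{Barber2013}.

Section~\ref{sec:sgc} collects what we need about the cut-norm.
Section~\ref{sec:model} contains the model and the theorem
(Theorem~\ref{thm:main}), and Section~\ref{sec:proof} the proof.
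Section~\ref{sec:disc}, on which the proof does not depend, discusses rates and
the extension to connected graphons.

\section{Sparse graph convergence}\label{sec:sgc}

For the general theory we refer to \citet{Bollobas2009} and \citet{Borgs2014}.
Only the definitions and two standard facts are used below.

\paragraph{Graphons.}
A \emph{graphon} is a symmetric, integrable Borel function
$\kappa:[0,1]^2\to[0,\infty)$. For an integrable function $w$ on $[0,1]^2$,
write $\|w\|_1=\int|w|$ and
\[
  \|w\|_\square=\sup_{S,T}\Bigl|\int_{S\times T}w\Bigr|,
\]
where $S$ and $T$ range over measurable subsets of $[0,1]$. Put
$d_\square(w,w')=\|w-w'\|_\square$. Lebesgue measure is denoted by $\Vol$.

\paragraph{Graphs as step functions.}
The \emph{bins} are the intervals $A_i=[(i-1)/n,i/n)$, $1\le i\le n$, with the
point $1$ added to $A_n$. The \emph{cells} are the squares $A_i\times A_j$, and
$\cA_n$ is the family of the $2^n$ unions of bins. We identify a graph on
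$\{1,\dots,n\}$ with the function that equals $1$ on $A_i\times A_j$ if $i$ and
$j$ are adjacent, and $0$ otherwise.

\paragraph{Reduction to finitely many cuts.}
Let $w_n$ be obtained by averaging $w$ over each cell. Then
\begin{equation}\label{eq:avg}
  \|w_n-w\|_1\to0\qquad\text{as }n\to\infty.
\end{equation}
Indeed, this is clear for continuous $w$, and it extends to all of $L_1$ by
density, because averaging is an $L_1$-contraction. Next, if $h$ is constant
on cells, then
\begin{equation}\label{eq:cuts}
  d_\square(h,w)\le\max_{S,T\in\cA_n}\Bigl|\int_{S\times T}(h-w)\Bigr|
  +\|w_n-w\|_1 .
\end{equation}
To see this, note that $\int_{S\times T}(h-w_n)$ is affine in each of the
numbers $\Vol(S\cap A_i)$ and $\Vol(T\cap A_j)$. Its modulus is thus maximised
by some $S,T\in\cA_n$, and for such sets
$\int_{S\times T}w_n=\int_{S\times T}w$. So the maximum in \eqref{eq:cuts}
equals $d_\square(h,w_n)$, and the triangle inequality applies.

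\section{Model and main result}\label{sec:model}

\subsection{The random graph of a referral chain}

\paragraph{The Markov chain.}
Let $\kappa$ be a graphon with $0<\int_0^1\kappa(x,y)\,dy<\infty$ for all $x$,
and set
\[
  \bk=\frac{\kappa}{\|\kappa\|_1},\qquad
  \pi(x)=\int_0^1\bk(x,y)\,dy,\qquad
  p(x,y)=\frac{\bk(x,y)}{\pi(x)}.
\]
Let $X_0,X_1,\dots$ be a Markov chain on $[0,1]$ with transition density $p$.
By the symmetry of $\kappa$, the probability density $\pi$ is invariant. We
call $Z_m=(X_{m-1},X_m)$ the $m$th \emph{step} of the chain, and write
$\cF_m=\sigma(X_0,\dots,X_m)$.

\paragraph{The clumped graph.}
Let $N=N(n)$. The graph $G_n$ has vertex set $\{1,\dots,n\}$, and distinct
vertices $i$ and $j$ are adjacent if at least one of $Z_1,\dots,Z_N$ lies in
$A_i\times A_j$ or in $A_j\times A_i$. We say that such a step \emph{joins} $i$
and $j$.

\subsection{Main result}

We work under two conditions.
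\begin{description}
\item[\hskip2em Assumption (K).] For some $\delta>0$ and some integrable
function $\varphi$ on $[0,1]$,
\[
  \delta\le p(x,y)\le\varphi(y)\qquad\text{for all }x,y\in[0,1].
\]
\item[\hskip2em Assumption (N).] As $n\to\infty$, we have $N/n\to\infty$ and
$N/n^2\to0$.
\end{description}

\begin{theorem}\label{thm:main}
Suppose that (K) and (N) hold. Then, for any distribution of $X_0$,
\[
  \lim_{n\to\infty}
  d_\square\Bigl(\frac{n^2}{2N}\,G_n,\ \frac{\kappa}{\|\kappa\|_1}\Bigr)=0
  \qquad\text{almost surely.}
\]
\end{theorem}

This contains Theorem~3.1 of \citet{Athreya2018}; our references are to the
arXiv version. Their Assumption~(K1) is our~(K). They also require the chain to
be stationary, and $N/n^{1+\alpha}\to\lambda>0$ with $0<\alpha<1$, which
implies~(N).

The scaling factor is printed there as $n^2/N$, but the proof gives each edge
the weight $1/2$; see their definition of $\IE G_n$ and the first display in
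the proof of their Lemma~4.1. The rescaled graph in that proof is thus the same
as ours. With unit weights the factor $2$ is necessary, since
Theorem~\ref{thm:main} shows that $(n^2/N)G_n$ then converges to $2\bk$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Given $n$, call a step \emph{fresh} if it joins two distinct vertices that no
earlier step has joined, and \emph{stale} otherwise. For $S,T\in\cA_n$, let
\[
  Y_m=\I[\text{step $m$ is fresh and }Z_m\in S\times T],
  \qquad e_n(S,T)=\sum_{m=1}^N Y_m ,
\]
where the dependence of $Y_m$ on $n$, $S$ and $T$ is suppressed. Each edge of
$G_n$ is created by exactly one fresh step, in one of its two directions, so
\[
  \int_{S\times T}\frac{n^2}{2N}\,G_n=\frac{e_n(S,T)+e_n(T,S)}{2N}.
\]
By \eqref{eq:avg}, \eqref{eq:cuts} and the symmetry of $\bk$, it therefore
suffices to prove that
\begin{equation}\label{eq:goal}
  \Delta_n:=\max_{S,T\in\cA_n}
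  \Bigl|\frac{e_n(S,T)}{N}-\int_{S\times T}\bk\Bigr|\to0
  \qquad\text{almost surely.}
\end{equation}
The first two lemmas will determine the conditional mean of $Y_m$ given the
chain up to time $m-k$. The third lets us replace $Y_m$ by this conditional
mean.

We begin with the main observation, that a step is unlikely to be stale
whatever the past. It uses the upper bound in~(K).

\begin{lemma}\label{lem:stale}
There are constants $\omega_n\to0$ such that, for $2\le m\le N$,
\[
  \IP[\text{step $m$ is stale}\mid\cF_{m-2}]\le\omega_n .
\]
\end{lemma}

\begin{proof}
If step $m$ is stale and $Z_m\in A_i\times A_j$, then one of the following
holds:
\begin{enumerate}
\item[(a)] $i=j$;
\item[(b)] one of the steps $1,\dots,m-2$ joins $i$ and $j$;
\item[(c)] $X_{m-2}\in A_j$.
\end{enumerate}
Indeed, if (a) and (b) fail, then step $m-1$ joins $i$ and $j$; as it ends in
$A_i$, it starts in $A_j$. The cells satisfying (a), (b) or (c) are determined
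by $\cF_{m-2}$, and there are at most $n+2N+n$ of them. Given $\cF_{m-2}$, the
step $Z_m$ has density $p(X_{m-2},x)\,p(x,y)\le\varphi(x)\varphi(y)$. Hence we
may take
\[
  \omega_n=\sup\Bigl\{\int_B\varphi(x)\varphi(y)\,dx\,dy\;:\;
  B\subseteq[0,1]^2,\ \Vol(B)\le\frac{2(N+n)}{n^2}\Bigr\}.
\]
This tends to $0$, because $\varphi(x)\varphi(y)$ is integrable and
$N/n^2\to0$.
\end{proof}

Next, the lower bound in (K) makes the chain forget its past at a geometric
rate.

\begin{lemma}\label{lem:mix}
For $2\le k\le m$ and $S,T\in\cA_n$,
\[
  \Bigl|\IP[Z_m\in S\times T\mid\cF_{m-k}]-\int_{S\times T}\bk\Bigr|
  \le(1-\delta)^{k-1}.
\]
\end{lemma}

\begin{proof}
For bounded measurable $g$, write
\[
  Pg(x):=\int_0^1p(x,y)g(y)\,dy
  =\delta\int_0^1g(y)\,dy+\int_0^1\bigl(p(x,y)-\delta\bigr)g(y)\,dy .
\]
The first term on the right does not depend on $x$, and the weight
$p(x,\cdot)-\delta$ is non-negative with integral $1-\delta$. Thus
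$\sup Pg-\inf Pg\le(1-\delta)(\sup g-\inf g)$.

Now take $g(x)=\I[x\in S]\int_Tp(x,y)\,dy$, which lies in $[0,1]$. The
conditional probability in the lemma is $P^{k-1}g(X_{m-k})$. Any two values of
$P^{k-1}g$ differ by at most $(1-\delta)^{k-1}$, and by invariance their
average under $\pi$ is $\int\pi g=\int_{S\times T}\bk$.
\end{proof}

The last lemma does not use (K). It rests on the inequality of
\citet{Hoeffding1963} and \citet{Azuma1967}: a sum of at most $\ell$
martingale differences, each bounded by $1$ in modulus, exceeds $t>0$ in
modulus with probability at most $2e^{-t^2/(2\ell)}$.

\begin{lemma}\label{lem:azuma}
For each fixed $k\ge2$, almost surely as $n\to\infty$,
\[
  R_{n,k}:=\max_{S,T\in\cA_n}\frac1N
  \Bigl|\sum_{m=k}^N\bigl(Y_m-\IE[Y_m\mid\cF_{m-k}]\bigr)\Bigr|\to0 .
\]
\end{lemma}

\begin{proof}
Split the sum according to the residue of $m$ modulo $k$. Since $Y_m$ is
$\cF_m$-measurable, each of the $k$ parts is a sum of at most $N/k$ martingale
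differences bounded by $1$. Apply the inequality with $t=\eps N/k$, and take a
union bound over the $k$ residues and the $4^n$ pairs $(S,T)$. This gives
\begin{equation}\label{eq:tail}
  \IP[R_{n,k}>\eps]\le 2k\,4^n\exp\Bigl(-\frac{\eps^2N}{2k}\Bigr).
\end{equation}
As $N/n\to\infty$, the right-hand side is summable in $n$ for every $\eps>0$,
and the Borel--Cantelli lemma applies.
\end{proof}

It remains to add up the errors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $2\le k\le m\le N$. The indicators $Y_m$ and $\I[Z_m\in S\times T]$ differ
only if step $m$ is stale. Since $\cF_{m-k}\subseteq\cF_{m-2}$,
Lemmas~\ref{lem:stale} and~\ref{lem:mix} give
\[
  \Bigl|\IE[Y_m\mid\cF_{m-k}]-\int_{S\times T}\bk\Bigr|
  \le\omega_n+(1-\delta)^{k-1}.
\]
Sum over $m$, using $|Y_m-\int_{S\times T}\bk|\le1$ for $m<k$, to obtain
\begin{equation}\label{eq:final}
  \Delta_n\le R_{n,k}+\omega_n+(1-\delta)^{k-1}+\frac kN .
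\end{equation}
By Lemma~\ref{lem:azuma}, almost surely
$\limsup_n\Delta_n\le(1-\delta)^{k-1}$ for every $k\ge2$. Letting $k\to\infty$
proves \eqref{eq:goal}.
\end{proof}

\section{Discussion}\label{sec:disc}

We end with two by-products of the argument and two questions.

\paragraph{Rate of Convergence.}
The bounds \eqref{eq:tail} and \eqref{eq:final} hold for each $n$ separately
and for all $2\le k\le N$. In particular, Theorem~\ref{thm:main} remains true
if each $G_n$ is built from its own copy of the chain, however the copies are
coupled. If $\varphi$ is bounded, then $\omega_n=O(N/n^2)$. Choosing
$k=2+\lceil\delta^{-1}\log n\rceil$ and $\eps=2\sqrt{kn/N}$ turns the bound in
\eqref{eq:tail} into the summable sequence $2k(4/e^2)^n$, so that almost surely
\[
  d_\square\Bigl(\frac{n^2}{2N}\,G_n,\bk\Bigr)\le\|\bk_n-\bk\|_1
  +O\biggl(\sqrt{\frac{n\log n}{N}}+\frac N{n^2}\biggr).
\]

\paragraph{Connected Graphons.}
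As in \citet{Athreya2016}, call $\kappa$ \emph{connected} if
$\int_{A\times A^c}\kappa>0$ whenever $0<\Vol(A)<1$. This is much weaker
than~(K); for instance, it allows bipartite graphons, whose chains are
periodic. For a single stationary chain it is nevertheless enough. We take
$k=2$ and average the conditional densities with the ergodic theorem, a device
familiar from density estimation for ergodic samples; see \citet{Gyorfi1981}.

\begin{proposition}\label{prop:conn}
Let $\kappa$ be connected, let $X_0$ have density $\pi$, and suppose that (N)
holds. If all the $G_n$ are built from the same chain, then
$d_\square\bigl(\frac{n^2}{2N}G_n,\bk\bigr)\to0$ almost surely.
\end{proposition}

\begin{proof}
We first recall why the chain is ergodic. Let $E$ be a shift-invariant event
and put $u(x)=\IP[E\mid X_0=x]$. Then $u(X_m)=\IP[E\mid\cF_m]\to\I[E]$ in
$L_1$. By stationarity $\IE|u(X_m)-\I[E]|$ does not depend on $m$, so
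$u(X_0)=u(X_1)=\I[E]$ almost surely. Since $Z_1$ has density $\bk$, the set
$A=\{u=1\}$ satisfies $\int_{A\times A^c}\bk=0$. By connectedness,
$\IP[E]=\int_A\pi\in\{0,1\}$.

Let $h_m(x,y)=p(X_{m-2},x)\,p(x,y)$ be the density of $Z_m$ given $\cF_{m-2}$,
and let $\bar h_N=N^{-1}\sum_{m=2}^Nh_m$. For each $(x,y)$ we have
$\IE h_m(x,y)=\bk(x,y)$. By the theorems of Birkhoff and Fubini, almost surely
$\bar h_N\to\bk$ almost everywhere. As $\int\bar h_N\to1$, Scheff\'e's lemma
gives $\|\bar h_N-\bk\|_1\to0$ almost surely.

Let $B_n$ be the union of the diagonal cells and the cells on which $G_n=1$,
so that $\Vol(B_n)\le(2N+n)/n^2\to0$. Let
$r_n(z)=\IP\bigl[|X_2-z|\le1/n\bigm|X_0=z\bigr]$. This decreases to $0$ for
each $z$, because $X_2$ has a conditional density. In the proof of
Lemma~\ref{lem:stale}, the cells of types (a) and (b) form an
$\cF_{m-2}$-measurable subset of $B_n$, while (c) forces
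$|X_m-X_{m-2}|\le1/n$. Hence, for $2\le m\le N$,
\[
  \Bigl|\IE[Y_m\mid\cF_{m-2}]-\int_{S\times T}h_m\Bigr|
  \le\int_{B_n}h_m+r_n(X_{m-2}).
\]
Summing over $m$ yields
\[
  \Delta_n\le R_{n,2}+\frac1N+2\|\bar h_N-\bk\|_1+\int_{B_n}\bk
  +\frac1N\sum_{m=2}^Nr_n(X_{m-2}).
\]
The first four terms tend to $0$ almost surely, by Lemma~\ref{lem:azuma} and
the above. For fixed $\ell$ we have $r_n\le r_\ell$ once $n\ge\ell$, so by
Birkhoff's theorem the upper limit of the last term is almost surely at most
$\int\pi r_\ell$. This tends to $0$ as $\ell\to\infty$, and \eqref{eq:goal}
follows.
\end{proof}

\paragraph{Open Problems.} Two questions are not addressed by this note.
\begin{enumerate}
\item[(1)] When $N$ is of order $n^2$, stale steps are no longer negligible,
and \citet[Proposition~5.1]{Athreya2018} obtain a Poissonised limit under~(K).
Is connectedness sufficient in that regime too?
\item[(2)] The same authors propose replacing the chain by a branching
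process. The count of cells in Lemma~\ref{lem:stale} relies on only one edge
being created between times $m-2$ and $m-1$. For which referral trees does an
analogous bound hold?
\end{enumerate}

\end{document}
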